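# Local Bandwidths and the Hessian Determinant in Bivariate Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

With three local bandwidth parameters, the optimal asymptotic mean squared error of a bivariate kernel estimator is proportional to $n^{-2/3}|\det H|^{1/3}$, where $H$ is the Hessian of the regression function. This formula comes from a Taylor expansion for one fixed function with $\det H>0$. Here it is turned into a pointwise bound for finite samples which needs neither a sign condition nor a bound on $H$. The bound is attained, up to logarithms, by a band-limited kernel estimator whose two bandwidths and angle are selected from the data. The determinant enters through its largest average over rectangles around the point. The other terms are the *univariate* rate for the Hölder smoothness of the function, a parametric term and the discretization error. The function is assumed to be bounded and twice continuously differentiable near an interior point, and the errors to be sub-Gaussian with known level.

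This gives the pointwise and interior sup-norm minimax rates, up to logarithms, for Hölder classes with bounded Hessian determinant in white noise. The proof rests on a quantitative Hartman–Nirenberg theorem: on a convex polygon $\Omega$, the uniform distance of a $C^2$ function from the piecewise affine developable functions is at most $32(\operatorname{area}(\Omega)\int_\Omega|\det H|)^{1/2}$.

*Key words:* local bandwidths, pointwise adaptation, Hessian determinant, developable surfaces, minimax rates

## 1 Introduction

A smoothing window for images has three natural parameters, two axes and an angle. Friederichs (2002) selects them locally by an iterative plug-in rule. In her Section 2.3.2 she finds that the best choice gives an asymptotic mean squared error proportional to

$$\left(\frac{\sigma^2}{n}\right)^{2/3}|\det H(x)|^{1/3}. \tag{1}$$

Related calculations for densities are due to Terrell and Scott (1992). Taken literally, (1) says that a single number measures the difficulty of smoothing an image, however large the individual second derivatives are. The derivation does not justify this reading. It excludes $\det H\le0$, and its remainder depends on the continuity of the whole Hessian.

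The determinant also governs adaptive triangulations, and Mirebeau and Cohen (2010) propose it as a measure of smoothness for images. Their error bound, too, holds only beyond a resolution that depends on the function. They point out that it cannot hold in general, because it vanishes for functions of one variable.

Pointwise guarantees that are uniform over a class are known for one bandwidth (Lepski et al., 1997), for diagonal bandwidth matrices (Kerkyacharian et al., 2001) and for piecewise constant images (Polzehl and Spokoiny, 2003). The closest statistical result is that of Goldenshluger and Lepski (2008), whose rule allows rotations. Its risk is expressed through a bias majorant, which they evaluate for isotropic classes and for classes with fixed preferred directions, such as single-index models. A bound on $\det H$ prescribes no direction and is not a convex constraint.

In this paper it is shown that, up to logarithms and local averaging of the determinant, the one-variable obstruction is the only one. Formula (1) plus the univariate rate bounds the squared error of an explicit selection rule, apart from a parametric term and the discretization error (Theorem 4.1). Saddle and parabolic points are included. For example, consider $C^2$ images with bounded Lipschitz constant and bounded $|\det H|$. They are recovered uniformly in the interior at the rate $n^{-1/3}$, up to logarithms, just as if all second derivatives were bounded. The Lipschitz condition alone gives only $n^{-1/4}$.

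Taylor's formula is replaced by geometry. A surface with $\det H\equiv0$ is developable (Hartman and Nirenberg, 1959). This remains true under weaker differentiability (Pakzad, 2004; Korobkov, 2007), but not for very weak solutions (Lewicka and Pakzad, 2017). Theorem 2.3 is a stability version in which no norm of the function appears. It resembles Alexandrov's maximum principle but needs no convexity, and I am not aware of an earlier statement of it.

Section 2 proves this theorem and derives its consequences for the bias. The selection rule is described in Section 3. Section 4 contains the error bound and the matching lower bound.

## 2 Theory of Kernel Smoothing under a Determinant Bound

### 2.1 Definitions and Assumptions

Let $A=[0,1]^2$, let $\lambda$ be Lebesgue measure, and let $r:A\to[-1,1]$ be measurable and extended by zero. The data are

$$Z_k=r(x_k)+\epsilon_k,\qquad k=1,\dots,n,$$

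where $x_k\in A_k$ for a partition $A_1,\dots,A_n$ of $A$. The errors are independent with $\mathbb E e^{s\epsilon_k}\le e^{\sigma^2s^2/2}$ for all real $s$. A number $\tau\in(0,\frac12]$ with $\tau\ge\sigma^2\max_k\lambda(A_k)$ is assumed to be known. For equidistant design one takes $\tau=\sigma^2/n$.

Put $\bar r=\sum_k r(x_k)1_{A_k}$ and $Z(g)=\sum_kZ_k\int_{A_k}g$. Then

$$Z(g)=\int\bar r g+N(g),\qquad \mathbb E e^{N(g)}\le e^{\tau\|g\|_2^2/2}, \tag{2}$$

with $N$ linear. Only (2) is used. The white noise model, where $\bar r=r$ and $N(g)=\sqrt\tau\int_Ag\,dW$, is therefore covered as well.

Fix an even function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-2,2]$ and $|\chi^{(j)}|\le C^{j+1}(j!)^2$ for all $j$. The inverse Fourier transforms of $\chi$ on $\mathbb R$ and of $\chi(|\cdot|)$ on $\mathbb R^2$ are then $O(\exp(-c|z|^{1/2}))$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\chi$, and $C_\beta$ may also depend on $\beta$.

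**Definition 2.1** *Let $e_\alpha=(\cos\alpha,\sin\alpha)$. For $b=(b_1,b_2,\alpha)$ let $K_b$ be the kernel with Fourier transform*

$$\chi(b_1\,\xi\cdot e_\alpha)\,\chi(b_2|\xi|).$$

*The kernel estimator of convolution type is $\hat r(x;b)=Z(K_b(x-\cdot))$.*

Thus $K_b$ is an isotropic kernel $K^\circ_{b_2}$, smoothed further along $e_\alpha$ with bandwidth $b_1$. It satisfies $\|K_b\|_1\le C$ and $\|K_b\|_2^2\le1/(b_1b_2)$. If $b_1\le b_2/2$, then $K_b=K^\circ_{b_2}$.

Let $U(x,h)$ be the open disc with centre $x$ and radius $h$. Fix $\rho\in(0,\frac12)$ and put $A_\rho=[\rho,1-\rho]^2$.

**Definition 2.2** *Let $x\in A_\rho$ and $r\in C^2(U(x,\rho))$, with Hessian $H$.*

- *For $0<h\le\rho$,*
$$D(x,h)=\sup_T\frac1{\lambda(T)}\int_T|\det H|.$$
*Here $T$ runs through the closed rectangles in $U(x,h)$ with centre $x$, any orientation and both sides at least $\tau$. An empty supremum is $0$.*
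- *The function $r$ is $(\beta,L)$-Hölder on a set, $\beta>0$, if for each $z$ in the set there is a polynomial $P_z$ of degree less than $\beta$ with $|r(u)-P_z(u)|\le L|u-z|^\beta$ on the set.*
- *The discretization error is $\delta(x)=\sup_{U(x,\rho)}|r-\bar r|$.*

In white noise $\delta=0$. For equidistant design and Lipschitz $r$ one has $\delta^2=O(1/n)$.

Finally let

$$J=\lceil\log_2(1/\tau)\rceil,\qquad\Lambda=C_0J^2 .$$

The constant $C_0\ge10^5$ is fixed so large that the kernel tails below, which have the form $\tau^{-1}\Lambda^C\exp(-c\sqrt\Lambda)$, are $O(\tau)$.

### 2.2 Surfaces with Small Hessian Determinant

A continuous function on a compact convex polygon $\Omega$ is called *folded* if it is affine on each triangle of a triangulation whose vertices all lie on $\partial\Omega$. Its graph is a developable surface, creased along chords that do not cross.

**Theorem 2.3** *If $f$ is twice continuously differentiable near $\Omega$, with Hessian $H_f$, then*

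$$\inf_g\ \sup_\Omega|f-g|\le32\left(\lambda(\Omega)\int_\Omega|\det H_f|\right)^{1/2},$$

*where $g$ runs through the folded functions that interpolate $f$ at their vertices.*

Only the constant can be improved. Both sides are homogeneous in $f$ and invariant under affine changes of variables, and both are positive for $f(z)=|z|^2$.

The proof needs a lemma which passes from curves to straight segments.

**Lemma 2.4** *Let $f$ be a polynomial, let $d$ be the diameter of $\Omega$, and let $\int_\Omega|\det H_f|\le\kappa^2$ with $\kappa>0$. Suppose that $z$ and $z'$ are joined by a path in $\Omega$ on which $|\nabla f-p|\le\gamma$ for a fixed vector $p$. Then the oscillation of $u\mapsto f(u)-p\cdot u$ on the segment $[z,z']$ is at most $d(\gamma+2\kappa)$.*

**Proof:** Assume $p=0$, and choose orthonormal coordinates $(s,t)$ with the segment on the axis $s=0$. Take a smooth function $\Phi\ge0$ with

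$$\Phi(y)=0\ \text{ for }|y|\le\gamma+\kappa/4,\qquad0\le\Phi''\le1/\kappa,\qquad\Phi(y)\ge|y|-\gamma-\kappa .$$

To obtain it, mollify the even function that vanishes near $0$ and has second derivative $\kappa^{-1}1_{\{\gamma+\kappa/2<|y|<\gamma+3\kappa/2\}}$. Differentiation gives

$$\partial_s^2\,\Phi(f_t)=\partial_t\big(\Phi'(f_t)f_{ss}\big)-\Phi''(f_t)\det H_f . \tag{3}$$

The path and the segment form a loop. Let $\nu\in\{0,1\}$ be its winding number modulo $2$. This function vanishes outside $\Omega$ and is locally constant off the loop. At points of the segment that are not on the path, its one-sided limits satisfy $\nu_++\nu_-=1$.

Since $\Phi(f_t)$ and $\Phi'(f_t)$ vanish near the path, the functions $\nu\Phi(f_t)$ and $\nu\Phi'(f_t)f_{ss}$ are smooth with compact support on each closed half-plane $\pm s\ge0$. Multiply (3) by $|s|\nu$ and integrate by parts on both half-planes. The term with $\partial_t$ drops out, leaving

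$$\int_{s=0}(\nu_++\nu_-)\Phi(f_t)\,dt=-\int_\Omega|s|\,\nu\,\Phi''(f_t)\det H_f\le d\kappa .$$

Hence $\int_{[z,z']}|f_t|\,dt\le d(\gamma+\kappa)+d\kappa$. ■

**Proof of Theorem 2.3:** By approximation in $C^2(\Omega)$ it suffices to treat polynomials. By John's theorem, $\Omega$ lies between an ellipse and its double. After an area-preserving linear map one may therefore assume $d\le4(\lambda(\Omega)/\pi)^{1/2}$. Fix $\kappa>0$ with $\kappa^2>\int_\Omega|\det H_f|$.

The polygon is first cut along curves, using a translated lattice in the manner of Federer and Fleming (1960). By the area formula, $\lambda(\nabla f(\Omega))<\kappa^2$. So the lattice $q+2\kappa\mathbb Z^2$ misses $\nabla f(\Omega)$ for a set of $q\in[0,2\kappa]^2$ of positive measure. By Sard's theorem, $q$ can be chosen in this set with a further property for $i=1,2$. The numbers in $q_i+2\kappa\mathbb Z$ are regular values of $\partial_if$ and of its restriction to each side of $\Omega$, and they are not attained at the corners.

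Consider

$$S=\{z\in\Omega:\ \partial_if(z)\in q_i+2\kappa\mathbb Z\ \text{ for }i=1\text{ or }i=2\}.$$

The conditions for $i=1$ and $i=2$ never hold together. Thus $S$ is a finite disjoint union of closed curves in the interior and of arcs that meet $\partial\Omega$ exactly at their endpoints.

The arcs alone divide $\Omega$ into finitely many closed Jordan regions $V$. A thin connected collar inside $\partial V$ misses $S$, so on this collar $\nabla f$ stays in one lattice square. If $p$ is the centre of that square, then

$$|\nabla f-p|\le\sqrt2\,\kappa\qquad\text{on }\partial V .$$

Fix $z_0\in\partial V$ and put $P(u)=f(z_0)+p\cdot(u-z_0)$. By Lemma 2.4, the oscillation of $f-P$ is at most $(2+\sqrt2)d\kappa$ on every segment with endpoints in $\partial V$.

Every point $u$ of the convex hull of $\partial V$ lies on such a segment. Indeed, if $u\notin\partial V$, the directions from $u$ to $\partial V$ form a connected set that lies in no open half-circle. This set contains two opposite directions. Consequently

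$$|f-P|\le2(2+\sqrt2)\,d\kappa\qquad\text{on }\operatorname{conv}(\partial V). \tag{4}$$

Now replace each arc by the chord between its endpoints. The arcs are disjoint, so their pairs of endpoints do not interlace on $\partial\Omega$. The chords therefore divide $\Omega$ into the convex polygons $\operatorname{conv}(V\cap\partial\Omega)$, where degenerate ones are discarded. Triangulate each polygon by diagonals, and let $g$ interpolate $f$ at the vertices. Then $g$ is folded, and $g-P$ obeys the bound in (4) on the corresponding polygon. Hence

$$|f-g|\le4(2+\sqrt2)\,d\kappa\le32\,\lambda(\Omega)^{1/2}\kappa .$$

Letting $\kappa^2$ decrease to $\int_\Omega|\det H_f|$ completes the proof. ■

### 2.3 Bias of the Kernel Estimator

Fix $x\in A_\rho$ with $r\in C^2(U(x,\rho))$. Write $r_b=K_b*r(x)$ and $r^\circ_w=K^\circ_w*r(x)$. The effect of doubling the width $w$ of a window is measured by

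$$\Delta(\ell,w,\alpha)=r_{(\ell,w,\alpha)}-r_{(\ell,2w,\alpha)},\qquad\Delta^\circ(w)=r^\circ_w-r^\circ_{2w}.$$

Let $G(\ell,w)$ be the set of multiples of $w/(8\ell)$ in $[0,\pi)$.

The next proposition has two parts. A direction in which doubling the width matters is a safe direction for smoothing. Conversely, a detail of width $w$ at $x$ is visible in some long window, where the noise is smaller.

**Proposition 2.5** *Let $w\ge\tau$, let $\ell/w\ge8$ be a power of two, and let $2\Lambda\ell\le h\le\rho$. Put*

$$E=C\big(\Lambda^2\ell w\,D(x,h)^{1/2}+\tau\big)$$

*with $C$ large enough.*

*a) If $|\Delta(\ell,w,\alpha)|>E$, then $|r_{(\ell/16,w,\alpha)}-r^\circ_w|\le E$.*

*b) $|\Delta^\circ(w)|\le\max_{\alpha\in G(\ell,w)}|\Delta(\ell,w,\alpha)|+2E$.*

For the proof, attach to $(\ell,w,\alpha)$ the *window coordinates* $(s,t)$ and their frequencies $\zeta$:

$$z=x+s\ell e_\alpha+twe_\alpha^\perp,\qquad\zeta=(\ell\,\xi\cdot e_\alpha,\ w\,\xi\cdot e_\alpha^\perp).$$

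Call $K_{(\ell',w',\alpha')}$ *subordinate* if $w'\in\{w,2w\}$ and the vector $\ell'e_{\alpha'}$ has length at most $20$ in window coordinates. This includes $K^\circ_w$ and $K^\circ_{2w}$.

**Lemma 2.6** *Let $\tau\le w\le\ell\le h/(2\Lambda)$ with $h\le\rho$, let $\alpha$ be arbitrary, and define $E$ as above. There is an open double cone $\Gamma$ of half-angle $10^{-3}$ in the $\zeta$-plane with the following property. If $k$ is a signed sum of at most four subordinate kernels and its Fourier transform vanishes on $\Gamma$, then $|k*r(x)|\le E$.*

**Proof:** The rectangle $T=\{|s|,|t|\le\Lambda\}$ lies in $U(x,h)$ and has area $4\Lambda^2\ell w$. Theorem 2.3 gives a folded function $g$ on $T$ with

$$|g|\le1,\qquad|r-g|\le128\Lambda^2\ell w\,D(x,h)^{1/2}+\tau .$$

From now on work in window coordinates, and absorb the Jacobian into $k$. This kernel is even. Since $\ell/w\le1/\tau$, it satisfies

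$$\|k\|_1\le C,\qquad|k(z)|\le C\tau^{-1}\exp(-c|z|^{1/2}). \tag{5}$$

Let $U$ be the disc of radius $R=10^{-4}\Lambda$ about the origin. By (5) it suffices to prove $|\int_Ukg|\le C\tau$.

The edges of the triangulation that meet $U$ are chords of $T$. They do not intersect within distance $\Lambda$ of the origin, so the angle between any two of them is at most $2\arcsin10^{-4}$. Rotate the coordinates so that one of them is horizontal. These edges then lie on lines

$$t=u_i+m_is,\qquad|u_i|\le2R,\quad|m_i|\le3\cdot10^{-4}.$$

The lines do not cross for $|s|\le\Lambda/2$, which gives $|m_i-m_j|\le2|u_i-u_j|/\Lambda$. Let $m(u)$ interpolate the $m_i$ linearly between the $u_i$ and be constant outside. If no edge meets $U$, take $m=0$. Let $\Gamma$ be the cone about the second frequency axis of the rotated system.

The lines $l_u=\{t=u+m(u)s\}$ partition the strip $|s|\le R$. The Jacobian of this parametrization is $1+m'(u)s\in[\frac12,\frac32]$. No $l_u$ crosses an edge inside $U$, so $g$ is affine on $l_u\cap U$. Therefore

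$$\int_Ukg=\int\!\int_{l_u\cap U}Q_u(s)\,k(s,u+m(u)s)\,ds\,du ,$$

where $Q_u$ is a polynomial of degree at most two with $|Q_u|\le\frac32$ on $l_u\cap U$.

For a fixed slope $|m|\le3\cdot10^{-4}$ and an integer $j\ge0$, consider the function $u\mapsto\int_{\mathbb R}s^jk(s,u+ms)\,ds$. Its Fourier transform at $\omega$ is $(i\partial_1)^j\hat k(-m\omega,\omega)$. This is zero for $\omega\ne0$, because $\hat k$ vanishes on the open cone $\Gamma$. Hence the inner integral above vanishes when it is extended over the whole line $l_u$.

If $|u|\le R/2$, then $l_u\cap U$ contains all points of $l_u$ with $|s|\le R/2$. So $|Q_u(s)|\le C(1+s^2)$, and the inner integral is bounded by a tail integral over $|s|\ge R/2$. If $|u|>R/2$, the line stays at distance at least $R/4$ from the origin. By (5) and the choice of $\Lambda$, both parts contribute $O(\tau)$. ■

**Proof of Proposition 2.5:** a) Let $\Gamma$ be the cone belonging to $(\ell,w,\alpha)$. The kernel of $\Delta(\ell,w,\alpha)$ has Fourier transform

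$$\chi(\zeta_1)\,[\chi(w|\xi|)-\chi(2w|\xi|)].$$

On its support $|\zeta_1|\le2$ and $w|\xi|\ge\frac12$. Since $w/\ell\le\frac18$, this implies $\zeta_2^2\ge\frac3{16}$ and $|\zeta_1|\le4.7|\zeta_2|$. If $|\Delta(\ell,w,\alpha)|>E$, then $\Gamma$ meets this support by Lemma 2.6. As $\Gamma$ is narrow, it follows that

$$|\zeta_1|\le5|\zeta_2|\qquad\text{on }\Gamma. \tag{6}$$

So $|\zeta_1|\le10$ on $\Gamma\cap\{w|\xi|\le2\}$, and $\chi(\zeta_1/16)=1$ there. Lemma 2.6 applies to $K_{(\ell/16,w,\alpha)}-K^\circ_w$.

b) Assume $|\Delta^\circ(w)|>2E$, since otherwise there is nothing to prove. It is shown by induction that for $\ell'=8w,16w,\dots,\ell$ there is an $\alpha\in G(\ell',w)$ with

$$|\Delta(\ell',w,\alpha)-\Delta^\circ(w)|\le E. \tag{7}$$

The bound in Lemma 2.6 increases with the length, so the same $E$ serves for all $\ell'\le\ell$.

To start, take the cone $\Gamma$ belonging to $(w,w,0)$. Choose $\alpha\in G(8w,w)$ within $\frac1{64}$ of the direction perpendicular to its axis, modulo $\pi$. On $\Gamma\cap\{w|\xi|\le2\}$ one has

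$$8w|\xi\cdot e_\alpha|\le16\big(10^{-3}+\tfrac1{64}\big)<1 .$$

Thus the Fourier transforms of the kernels of $\Delta(8w,w,\alpha)$ and $\Delta^\circ(w)$ agree on $\Gamma$, and Lemma 2.6 gives (7).

Now let (7) hold for $\ell'<\ell$. Then $|\Delta(\ell',w,\alpha)|>E$, so the cone $\Gamma$ belonging to $(\ell',w,\alpha)$ satisfies (6). Write its axis as $\zeta_1=\mu\zeta_2$ with $|\mu|\le5$. On $\Gamma\cap\{w|\xi|\le2\}$,

$$|\xi\cdot(\ell'e_\alpha-\mu we_\alpha^\perp)|=|\zeta_1-\mu\zeta_2|\le26\cdot10^{-3}|\zeta_2|\le0.06 .$$

Choose $\alpha'\in G(2\ell',w)$ within $w/(16\ell')$ of the direction of $\ell'e_\alpha-\mu we_\alpha^\perp$, modulo $\pi$. On the same set,

$$2\ell'|\xi\cdot e_{\alpha'}|\le0.12+0.25<1 .$$

The directions $\alpha$ and $\alpha'$ differ by at most $6w/\ell'$. The kernels with length $2\ell'$, angle $\alpha'$ and width $w$ or $2w$ are therefore subordinate to $(\ell',w,\alpha)$. Lemma 2.6 gives (7) for $(2\ell',\alpha')$. Each step compares directly with $\Delta^\circ(w)$, so the errors do not accumulate. ■

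Very small widths are handled by ordinary smoothness.

**Proposition 2.7** *Let $r$ be $(\beta,L)$-Hölder on $U(x,\rho)$ and let $w\le\ell\le\rho/(2\Lambda)$. Then for all $\alpha$*

$$|r^\circ_w-r(x)|+|\Delta^\circ(w)|+|\Delta(\ell,w,\alpha)|\le C_\beta(Lw^\beta+\tau).$$

**Proof:** Let $z\in U(x,\rho/2)$. On $U(z,\rho/2)$ one has $|r(u)-P_z(u)|\le L|u-z|^\beta$, and hence $|P_z|\le1+L\rho^\beta$. Outside this disc it follows that $|r(u)-P_z(u)|\le C_\beta(\rho^{-\beta}+L)|u-z|^\beta$. The isotropic kernels reproduce polynomials, so their decay gives

$$|K^\circ_{w'}*r(z)-r(z)|\le C_\beta(Lw^\beta+\tau),\qquad w'\in\{w,2w\}.$$

This bounds the first two terms. The third is a smoothing of $(K^\circ_w-K^\circ_{2w})*r$ along a line through $x$. The part of this line outside $U(x,\rho/2)$ contributes $O(\tau)$. ■

## 3 Local Selection of Three Bandwidth Parameters

The variance of $\hat r(x;b)$ is governed by the area $b_1b_2$. The rule first finds a shape and an angle for each area, and then selects the area.

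As in Friederichs (2002), the search starts with small bandwidths, but no derivatives are estimated. Reading an angle off directional filter responses is familiar from Freeman and Adelson (1991). The last step is Lepski's method, as in Lepski et al. (1997).

**Step 1** Let $\ell_0$ be the largest power of two not exceeding $\rho/(2\Lambda)$. Let $\mathcal A$ be the set of powers of $\frac14$ in $[\tau,\ell_0^2/16]$. For $a\in\mathcal A$ put

$$\eta_a=C_1(\tau J/a)^{1/2},$$

with the constant $C_1$ fixed in Section 4.1.

**Step 2** For each $a\in\mathcal A$, run upwards through the powers of two $w$ from $a/\ell_0$ to $\sqrt a/4$. Stop at the first $w$ for which some $\alpha\in G(a/w,w)$ satisfies

$$|\hat r(x;a/w,w,\alpha)-\hat r(x;a/w,2w,\alpha)|>5\eta_a .$$

With the smallest such $\alpha$, set

$$\hat b(a)=\Big(\frac a{16w},\,w,\,\alpha\Big).$$

If no $w$ qualifies, set $\hat b(a)=(\sqrt a/4,\sqrt a/2,0)$, which gives an isotropic kernel.

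**Step 3** Let $\hat a$ be the largest $a\in\mathcal A$ such that

$$|\hat r(x;\hat b(a))-\hat r(x;\hat b(a'))|\le28J\eta_{a'}\qquad\text{for all }a'\in\mathcal A,\ a'\le a .$$

The estimate $\hat r(x)$ is $\hat r(x;\hat b(\hat a))$, truncated to $[-1,1]$. If $\mathcal A$ is empty, put $\hat r(x)=0$.

The rule uses only the data, $\tau$ and $\rho$. It evaluates $O(J^2/\tau)$ kernel estimates at each point.

## 4 Properties of the Proposed Estimator

### 4.1 Pointwise Error

Put

$$\psi_1(h)=L^{\frac2{2\beta+1}}\Big(\frac\tau h\Big)^{\frac{2\beta}{2\beta+1}},\qquad\psi_2=L^{\frac2{\beta+1}}\,\tau^{\frac\beta{\beta+1}} .$$

These are the usual rates for the squared error in one and in two dimensions.

**Theorem 4.1** *Under the assumptions of Section 2.1 the following holds with probability at least $1-\tau$. For every $x\in A_\rho$ and all $\beta,L>0$ such that $r$ is twice continuously differentiable and $(\beta,L)$-Hölder on $U(x,\rho)$,*

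$$|\hat r(x)-r(x)|^2\le C_\beta J^7\left[\min\Big\{\psi_2,\ \inf_{0<h\le\rho}\big(\tau^{2/3}D(x,h)^{1/3}+\psi_1(h)\big)\Big\}+\frac\tau{\rho^2}+\delta(x)^2\right].$$

*The mean squared error at such a point satisfies the same bound.*

**Proof:** The noise is bounded first. Then Step 2 is analysed for a fixed area, and finally the area is optimized.

Each kernel used at area $a$ has $b_1b_2\ge a/16$. By (2), its noise term $N_b(x)=N(K_b(x-\cdot))$ is sub-Gaussian with variance parameter at most $16\tau/a$. All bandwidths are at least $\tau$, so the derivatives of $N_b$ up to order three have variance at most $C\tau^{-7}$. Sobolev's inequality gives $\mathbb E\sup_A|\nabla N_b|^2\le C\tau^{-7}$.

There are at most $C\tau^{-2}$ kernels. By Markov's inequality, all gradients are bounded by $C\tau^{-5}$ with probability at least $1-\tau/2$. Now take a union bound over the kernels and over a grid of mesh $\tau^6$. For $C_1$ large enough it shows that, with probability at least $1-\tau$,

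$$\sup_A|N_b|\le\eta_a\qquad\text{for all }a\in\mathcal A\text{ and all }b\text{ used at area }a. \tag{8}$$

The rest of the argument is deterministic and assumes (8).

Fix $x,\beta,L$ and $h\le\rho$, and let $M$ be a sufficiently large constant depending on $\beta$. Call $a\in\mathcal A$ *valid* if $M(\delta(x)+\tau)\le\eta_a$ and at least one of the following two lines holds:

$$M\Lambda^2a\,D(x,h)^{1/2}\le\eta_a\quad\text{and}\quad ML(4\Lambda a/h)^\beta\le\eta_a, \tag{9}$$

$$MLa^{\beta/2}\le\eta_a. \tag{10}$$

Let $a$ be valid. Since $|K_b*(\bar r-r)(x)|\le C(\delta(x)+\tau)$, every estimate used at this area is within $2\eta_a$ of $r_b$. The differences in Step 2 are thus within $4\eta_a$ of $\Delta(a/w,w,\alpha)$.

Call a width $w$ *small* if $MLw^\beta\le\eta_a$. The first width $w_0=a/\ell_0$ is small, because $w_0\le4\Lambda a/h$ and $w_0\le\sqrt a$. By Proposition 2.7, Step 2 does not stop at a small width, and for such widths

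$$|\Delta^\circ(w)|\le\eta_a,\qquad|r^\circ_w-r(x)|\le\eta_a .$$

If a width $w$ in Step 2 is not small, then (10) fails, so (9) holds and $w>4\Lambda a/h$. Proposition 2.5 therefore applies with $\ell=a/w$ and $E\le\eta_a/2$. There are two cases.

- If Step 2 passes $w$ without stopping, then $|\Delta(a/w,w,\alpha)|\le9\eta_a$ for all $\alpha\in G(a/w,w)$. Part b) gives $|\Delta^\circ(w)|\le10\eta_a$.
- If it stops at $w$, then $|\Delta(a/w,w,\alpha)|>\eta_a$ for the chosen angle. Part a) gives $|r_{\hat b(a)}-r^\circ_w|\le\eta_a$.

Let $\hat w$ be the second component of $\hat b(a)$. If Step 2 does not stop, then $r_{\hat b(a)}=r^\circ_{\hat w}$. Whether it stops or not,

$$r^\circ_{\hat w}=r^\circ_{w_0}-\sum_{w_0\le w<\hat w}\Delta^\circ(w),$$

and the sum has at most $J$ terms. For every valid $a$ this yields

$$|\hat r(x;\hat b(a))-r(x)|\le(2+1+10J+1)\,\eta_a\le14J\eta_a. \tag{11}$$

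Next insert $a=C_1^2\tau J/\eta_a^2$ and $\Lambda=C_0J^2$. Condition (9) holds as soon as

$$\eta_a^2\ge C_\beta\big(J^{10/3}\tau^{2/3}D(x,h)^{1/3}+J^3\psi_1(h)\big),$$

and (10) holds as soon as $\eta_a^2\ge C_\beta J\psi_2$. The largest element of $\mathcal A$ has $\eta_a^2\le CJ^5\tau/\rho^2$.

Let $\Psi$ be the square bracket in the theorem, with the fixed $h$ in place of the infimum. Put $\eta^2=C_\beta J^5\Psi$ with $C_\beta$ large. Then every $a$ with $\eta_a\ge\eta$ is valid. If $\mathcal A$ contains no such $a$, then $\eta\ge c$, and the assertion follows from $|\hat r-r|\le2$.

Otherwise let $a^*$ be the largest such $a$, so that $\eta_{a^*}\le2\eta$. By (11), $a^*$ satisfies the condition of Step 3. Hence $\hat a\ge a^*$ and

$$|\hat r(x)-r(x)|\le28J\eta_{a^*}+14J\eta_{a^*}\le84J\eta .$$

Taking the infimum over $h$ proves the first assertion. The complement of (8) adds at most $4\tau$ to the mean squared error. ■

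### 4.2 Optimality of the Rate

Let $\mathcal F(\beta,L,D)$ be the class of $(\beta,L)$-Hölder functions $r\in C^2(A)$ with $|r|\le1$ and $|\det H|\le D$. Put

$$\varphi=\min\Big\{\tau^{\frac\beta{\beta+1}},\ D^{\frac13}\tau^{\frac23}+\tau^{\frac{2\beta}{2\beta+1}}\Big\}.$$

**Theorem 4.2** *Consider the white noise model. There are $c,C>0$, depending only on $\beta$, $L$ and $\rho$, such that for all $D\ge0$, $\tau\in(0,\frac12]$ and $x\in A_\rho$*

$$c\,\varphi\le\inf_{\tilde r}\sup_{r\in\mathcal F(\beta,L,D)}\mathbb E|\tilde r(x)-r(x)|^2\le\sup_{r\in\mathcal F(\beta,L,D)}\mathbb E\sup_{A_\rho}|\hat r-r|^2\le CJ^7\varphi .$$

*The infimum is over all estimators. The estimator $\hat r$ does not depend on $\beta$, $L$ or $D$.*

**Proof:** The upper bound follows from Theorem 4.1 with $h=\rho$.

For the lower bound, suppose that $r_1\in\mathcal F(\beta,L,D)$ has $\int_Ar_1^2\le\tau$. The Kullback–Leibler divergence between the observations under $r_1$ and under $0$ is then at most $\frac12$. The two-point method (Tsybakov, 2009, Chapter 2) gives a minimax risk of at least $c\,r_1(x)^2$. Two choices of $r_1$ are used. Let $\phi$ be smooth with compact support in $\mathbb R^2$ and $\phi(0)=1$, and let $c_0=c_0(\beta,L)$ be small.

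First let $v^2=\tau^{2\beta/(2\beta+1)}$ and $b_2=v^{1/\beta}$, and take

$$r_1(x+(s,t))=c_0v\,\phi(0,t/b_2).$$

This function is $(\beta,L)$-Hölder, its Hessian determinant vanishes, and $\int_Ar_1^2\le v^2b_2=\tau$.

Secondly, for $D>0$ let $v^2=\min\{\tau^{\beta/(\beta+1)},D^{1/3}\tau^{2/3}\}$, $b_2=v^{1/\beta}$ and $b_1=\tau/(v^2b_2)$. Take

$$r_1(x+(s,t))=c_0v\,\phi(s/b_1,t/b_2).$$

The Hölder condition holds because $b_1\ge b_2$. Moreover $\int_Ar_1^2\le v^2b_1b_2=\tau$, and

$$|\det H_{r_1}|\le\frac{v^2}{(b_1b_2)^2}=\frac{v^6}{\tau^2}\le D .$$

The larger of the two values of $v^2$ is at least $\varphi/2$. ■

For fixed $D>0$ and $1\le\beta\le2$ the rate is $\tau^{2/3}$, independently of $\beta$. For $D=0$ it is the univariate rate, although the class contains curved developable surfaces with no common direction of the rulings. In between, the dependence on $D$ is that of (1).

### 4.3 Further Consequences

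**Corollary 4.3** *Let $r\in C^2(A)$ and $\delta=\sup_A|r-\bar r|$.*

*a) For fixed $r$ and $x\in A_\rho$, with equidistant design or in white noise,*

$$\mathbb E|\hat r(x)-r(x)|^2\le CJ^7\tau^{2/3}\big(|\det H(x)|^{1/3}+o(1)\big)\qquad(\tau\to0),$$

*whatever the sign of $\det H(x)$.*

*b) Let $B$ run through the symmetric positive definite matrices with operator norm $\|B\|\le1$, and let*

$$R^*=\sup_{z\in A}\ \inf_B\Big\{\|BH(z)B\|^2+\frac\tau{\det B}\Big\}.$$

*Then $\mathbb E\sup_{A_\rho}|\hat r-r|^2\le C\rho^{-2}J^7(R^*+\delta^2)$.*

*c) If $r$ is $(\beta,L)$-Hölder on $A$ and $2\le q\le\infty$, then*

$$\mathbb E\|\hat r-r\|^2_{L^{6q}(A_\rho)}\le C_\beta J^8\Big(\tau^{2/3}\|\det H\|_{L^q(A)}^{1/3}+\psi_1(\rho)+\frac\tau{\rho^2}+\delta^2\Big).$$

Part b) says that the largest error predicted by the second-order Taylor terms, with an ideal bandwidth matrix at each point, can be attained without any Taylor remainder.

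**Proof:** a) Apply Theorem 4.1 with $\beta=2$ and $h=\tau^{1/12}$. Then $D(x,h)\to|\det H(x)|$, $\psi_1(h)=O(\tau^{11/15})$ and $\delta^2=O(\tau)$.

b) Let $R>R^*$. At each $z$ there is a $B$ with $\|BH(z)B\|^2\le R$ and $\det B\ge\tau/R$. Both eigenvalues of this $B$ are at least $\tau/R$. Hence

$$|\det H(z)|\le R^3/\tau^2,\qquad\|H(z)\|\le R^{5/2}/\tau^2,\qquad\tau\le R .$$

Apply Theorem 4.1 with $\beta=2$, $L=R^{5/2}/\tau^2$ and $h=\rho$.

c) The maximal operator over rectangles of arbitrary orientation with side ratio at most $m\ge2$ has norm $O(\log m)$ on $L^2(\mathbb R^2)$ (Strömberg, 1978). By interpolation with $L^\infty$ the same holds on $L^q$. Thus $\|D(\cdot,\rho)\|_{L^q(A_\rho)}\le CJ\|\det H\|_{L^q(A)}$. Now take the $L^{3q}$ norm in Theorem 4.1 with $h=\rho$. ■

**Remark 4.4** Some averaging of the determinant in Theorem 4.1 is necessary. An isotropic bump with a flat top has $H(x)=0$ and still forces the bivariate rate.

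**Remark 4.5** The power of $J$ is not claimed to be optimal. The proof uses the band-limited kernel of Definition 2.1, so it makes no statement about compactly supported kernels or about the plug-in iteration of Friederichs (2002). Points within distance $\rho$ of a discontinuity or of the boundary are not covered.
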